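# How Much Machinery Does the Train-Validation Comparison Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In linear centroid meta-learning, one may split each task's data into a training part and a validation part (the *train-val method*) or use the same data in both roles (the *train-train method*). Bai et al. (2021) determined the estimation errors of both methods on noiseless linear tasks and showed that, after optimal tuning, the train-train method is strictly better.

We give a short proof of their full result. The concentration of the errors follows from one elementary martingale inequality, which we prove. The limiting train-train constant follows from the Marchenko–Pastur density by one change of variable, and the optimal train-val constant follows from Jensen's inequality. No covering, truncation, Hanson–Wright inequality or Stieltjes transform is used. We also show that the strict comparison holds for every finite dimension and sample size.

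## 1 Introduction

A meta-learner uses many tasks to learn a starting point from which new tasks can be solved with little data. It usually scores a starting point by adapting it on some examples of a task and testing it on the others. This imitates what happens at test time, but leaves fewer examples for each stage.

Bai et al. (2021) measured the cost of the split when the starting point is the centroid of a ridge penalty and the tasks are noiseless linear models. Their main result has two parts. The first (their Theorem 3) says that with $T$ tasks, the squared error of each method concentrates around an explicit constant divided by $T$. The second (their Theorem 4) optimizes these constants in high dimension and finds that the train-train constant is smaller.

The proof is long. The first part uses singular value decompositions, truncation and covering arguments for four matrix averages, and the Hanson–Wright inequality. The second takes three derivatives of a two-parameter Stieltjes transform, justifies exchanging derivatives with limits, and ends with three separate calculus arguments. This suggests a question.

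> **Question**: Can the same conclusions, with the same constants and rates, be reached by a short and elementary argument?

We show that they can. Our contributions are the following.

- **Concentration from one inequality** (Theorem 1). We apply a martingale moment bound twice, once to the Hessian of the loss and once to the squared norm of its gradient. The argument treats both methods together and uses no random matrix theory.
- **Constants without differentiation** (Theorem 2). A substitution turns the harder of the two train-train integrals into the area of a half-disc. The optimization then reduces to an algebraic identity and the AM–GM inequality.
- **A comparison at every size** (Proposition 3). A first-order expansion shows that the optimally tuned train-train constant is strictly smaller for all dimensions and sample sizes. This addition is not needed for the two theorems.

### 1.1 Related work

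**Sample splitting in meta-learning.** The centroid model is due to Denevi et al. (2018). The closest work is Bai et al. (2021), and we know of no later simplification of their proof. We take from them the representation of the estimators as matrix-weighted averages, the Gaussian fourth-moment calculation in (4) below, and the value of $\lambda$ that gives the upper bound. All three are verified here. Chen and Chen (2022) carry out a related analysis for MAML and Bayesian MAML with label noise, again through the Hanson–Wright inequality. Saunshi et al. (2021) show that splitting is beneficial when the object learned is a representation.

**Martingale methods.** Lemma A.3 is known: it expresses the 2-smoothness of $L^p$ (Pinelis, 1994; Rio, 2009; Ricard and Xu, 2016), and we include the usual second-derivative proof. Treating an empirical covariance as an average in a Hilbert space is common in learning theory (e.g. Rosasco et al., 2010). Expanding a quadratic statistic as a martingale is also classical (e.g. Hall, 1984), and Ziemann (2025) uses this structure to prove the Hanson–Wright inequality.

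**Random matrix theory.** Bai et al. evaluate their limit by differentiating the Stieltjes transform of the Marchenko–Pastur law, following Dobriban and Wager (2018). We start from the same law and integrate its density with the reciprocal substitution of elementary calculus.

## 2 Preliminaries

**Notation.** We write $|\cdot|$ for the Euclidean norm, which for matrices is the Frobenius norm, and $\|Y\|_q=(\mathbb E|Y|^q)^{1/q}$. For a random symmetric $d\times d$ matrix $S$, put $\tau(S)=\frac1d\mathbb E\operatorname{tr}S$. Thus $\tau(f(S))$ is the mean of $f$ at a uniformly chosen eigenvalue of $S$, and Jensen's inequality applies to it. Let $\Sigma_k=X^\top X/k$, where $X\in\mathbb R^{k\times d}$ has i.i.d. $N(0,1)$ entries, and let $\Sigma_0=0$. Finally, set
$$\kappa_k=\frac{d+k+1}{k}.$$

**Realizable linear model.** Task $t\in\{1,\dots,T\}$ has inputs $X_t\in\mathbb R^{n\times d}$ and labels $y_t=X_tw_t$. The goal is to estimate the centroid $w_\star=\mathbb E w_t$.

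**Assumption A.** The $X_t$ and $w_t$ are all independent. The entries of the $X_t$ are i.i.d. $N(0,1)$. The entries of the $w_t-w_\star$ are i.i.d. with mean zero and variance $R^2/d>0$, and are $KR^2/d$-sub-Gaussian for a constant $K$.

**The two methods.** Given $k$ examples $(X,y)$, a centroid $w_0$ and $\lambda>0$, the inner loop returns
$$\mathcal A_\lambda(w_0;X,y)=\arg\min_w\ \tfrac1k|Xw-y|^2+\lambda|w-w_0|^2,$$
which we take to be $w_0$ if $k=0$. The train-val method divides each task into $n_1\ge0$ training examples and $n_2=n-n_1\ge1$ validation examples. The per-task losses are
$$\ell_t^{\text{tr-val}}(w_0)=\frac1{2n_2}\big|y_t^{\rm val}-X_t^{\rm val}\mathcal A_\lambda(w_0;X_t^{\rm train},y_t^{\rm train})\big|^2,$$
$$\ell_t^{\text{tr-tr}}(w_0)=\frac1{2n}\big|y_t-X_t\mathcal A_\lambda(w_0;X_t,y_t)\big|^2.$$
The estimators $\hat w^{\text{tr-val}}$ and $\hat w^{\text{tr-tr}}$ minimize the respective sums over $t$.

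**Results used without proof.** We use two textbook facts, both of which also underlie the original proof.

*Sub-Gaussian moments* (Vershynin, 2018, Sections 2.5–2.6). If $z$ has independent, mean-zero, $\sigma^2$-sub-Gaussian entries, then $\|\langle z,a\rangle\|_q\le C_0\sigma\sqrt q\,|a|$ for every fixed $a$ and $q\ge1$. Here $C_0$ is an absolute constant.

*The Marchenko–Pastur law* (Bai and Silverstein, 2010, Chapter 3). Suppose $d,n\to\infty$ with $d/n\to\gamma\in(0,\infty)$, and let $f$ be bounded and continuous on $[0,\infty)$. Then $\frac1d\operatorname{tr}f(\Sigma_n)\to\int f\,d\mu_\gamma$ in probability, and hence in every $L^q$ with $q<\infty$. The probability measure $\mu_\gamma$ has mass $(1-1/\gamma)_+$ at zero and density
$$\frac{\sqrt{(x_+-x)(x-x_-)}}{2\pi\gamma x}\quad\text{on }[x_-,x_+],\qquad x_\pm=(1\pm\sqrt\gamma)^2.$$

## 3 What does the split cost?

### 3.1 Precise comparison of rates

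The errors of the two methods are governed by the constants
$$C^{\text{tr-tr}}_{d,n,\lambda}=\frac{\tau\big((\Sigma_n+\lambda I)^{-4}\Sigma_n^2\big)}{\big[\tau\big((\Sigma_n+\lambda I)^{-2}\Sigma_n\big)\big]^2},$$
$$C^{\text{tr-val}}_{d,n_1,n_2,\lambda}=\frac{\frac1{dn_2}\mathbb E\Big[\big(\operatorname{tr}(\Sigma_{n_1}+\lambda I)^{-2}\big)^2+(n_2+1)\operatorname{tr}(\Sigma_{n_1}+\lambda I)^{-4}\Big]}{\big[\tau\big((\Sigma_{n_1}+\lambda I)^{-2}\big)\big]^2}.$$

**Theorem 1** (Concentration of the errors). *Let Assumption A hold, and suppose $d\ge2$, $d/n_2\le L$ and $\lambda\ge1/L$. There is a constant $L'$ such that, if $T\ge L'd\log d$, the following holds with probability at least $1-d^{-10}$. For both $\bullet\in\{\text{tr-tr},\text{tr-val}\}$, the minimizer $\hat w^\bullet$ is unique and*
$$|\hat w^\bullet-w_\star|^2=\frac{R^2}{T}\left(C^\bullet+O\Big(\sqrt{\frac{d\log d}{T}}+\frac{\log d}{\sqrt d}\Big)\right).$$
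*Moreover $1\le C^\bullet=O(1)$. The constant $L'$ and the implied constants depend only on $K$ and $L$.*

It remains to compare the constants. Below, $\lim$ denotes the limit $d,n\to\infty$ with $d/n\to\gamma\in(0,\infty)$. A split ratio $s\in(0,1)$ means $n_1=\lfloor sn\rfloor$.

**Theorem 2** (Comparison of the constants).

*(a) For every $\lambda>0$,*
$$\lim C^{\text{tr-tr}}_{d,n,\lambda}=\rho_{\lambda,\gamma}:=\frac{4\gamma^2\,[(\gamma-1)^2+(\gamma+1)\lambda]}{(c-\sqrt D)^2\,D^{3/2}},\qquad c=\lambda+\gamma+1,\quad D=c^2-4\gamma.$$

*(b) We have*
$$\inf_{\lambda>0}\rho_{\lambda,\gamma}\le\max\Big\{1+\frac5{27}\gamma,\ \frac5{27}+\gamma\Big\}<1+\gamma,$$
*and the first inequality is an equality at $\gamma=1$.*

*(c) The limit of $C^{\text{tr-val}}$ exists for all $\lambda>0$ and $s\in(0,1)$, and*
$$\inf_{\lambda>0,\ s\in(0,1)}\ \lim C^{\text{tr-val}}_{d,n_1,n_2,\lambda}=1+\gamma.$$

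The ordering of the two methods does not depend on passing to the limit.

**Proposition 3** (Comparison at finite size). *For all $n,d\ge1$,*
$$\inf_{\lambda>0}C^{\text{tr-tr}}_{d,n,\lambda}<\frac{d+n+1}{n}=\inf_{\lambda>0,\ 0\le n_1<n}C^{\text{tr-val}}_{d,n_1,n_2,\lambda}.$$

**Relation to the original statements.** Theorem 3 of Bai et al. assumes that $d/n$, $n_2/n$ and $\lambda$ are $\Theta(1)$ and that $T=\widetilde\Omega(d)$. It gives the error term $\widetilde O(\sqrt{d/T}+1/\sqrt d)$ with probability $1-Td^{-10}$, where the tilde allows a factor $\log(ndT)$. That statement is vacuous for $d=1$ and follows from Theorem 1 otherwise.

Theorem 2 is their Theorem 4. Their statement prints $(1+\gamma)R^2$ in part (c). The factor $R^2$ is a misprint, since $C^{\text{tr-val}}$ does not involve $R$, and their proof also arrives at $1+\gamma$.

### 3.2 Overview of techniques

The complete proofs are in Appendices A, B and C. They rest on three observations.

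**The Hessian is an ordinary average.** Each estimator solves a linear system
$$\Big(\sum_tM_t\Big)(\hat w-w_\star)=\sum_tM_t(w_t-w_\star),$$
where the $M_t$ are i.i.d. and their mean is a multiple of $I$. Viewed as a vector in $\mathbb R^{d^2}$, each $M_t$ has length of order $\sqrt d$. Their average therefore deviates from its mean by about $\sqrt{d/T}$ in Frobenius norm. This is already the rate in the theorem, so no finer control of the operator norm is required.

**The squared gradient is a martingale.** Once the matrix on the left is nearly scalar, only the length of the right-hand side matters. Its centered square is a martingale in the number of tasks. Bounding the increments in terms of the martingale itself gives a quadratic inequality, whose solution is the rate $\log d/\sqrt d$.

**The resolvent is the natural variable.** The train-train constant involves the first two moments of $f(x)=x/(x+\lambda)^2$. In the variable $y=1/(x+\lambda)$, the measure $f\,d\mu_\gamma$ is again of Marchenko–Pastur form, and $f^2\,d\mu_\gamma$ is a semicircle density times a linear function. Both integrals can then be read off.

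## 4 Conclusion

The comparison of Bai et al. follows from a martingale moment bound, Jensen's inequality and a change of variable. Random matrix theory is needed only to pass to the high-dimensional limit: the concentration of the errors and the strict advantage of the train-train method both hold without it. The concentration argument uses little about the $M_t$ beyond a scalar mean and moment bounds in fixed directions, so it may be useful for other inner loops.

## Appendix A: Proof of Theorem 1

Section A.1 puts the two losses in a common form, and Section A.2 computes the moments we need. Section A.3 proves the martingale inequality, which Section A.4 applies.

### A.1 A common form for the losses

For a given task, let $S$ be the sample covariance of the inputs used for adaptation. Let $W$ be that of the $k$ inputs used for evaluation. For train-train, $S=W\sim\Sigma_n$ and $k=n$. For train-val, $S\sim\Sigma_{n_1}$ and $W\sim\Sigma_{n_2}$ are independent and $k=n_2$. In both cases define
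$$G=\lambda(S+\lambda I)^{-1},\qquad M=GWG,$$
and note that $0\prec G\preceq I$. We write $M_t$ for the matrix $M$ of task $t$.

**Lemma A.1** (Quadratic losses). *For both methods, $\ell_t(w_0)=\frac12(w_0-w_t)^\top M_t(w_0-w_t)$.*

*Proof.* The output $w$ of the inner loop satisfies $S(w-w_t)+\lambda(w-w_0)=0$, that is, $w-w_t=G(w_0-w_t)$. Its evaluation loss is $\frac12(w-w_t)^\top W(w-w_t)$. ∎

### A.2 Moments of $M$

**Lemma A.2** (Moments). *Let $m=\tau(M)$ and $m_2=\tau(M^2)$. For both methods,*
$$\mathbb EM=mI\qquad\text{and}\qquad C^\bullet=m_2/m^2.\tag{1}$$
*The mean satisfies*
$$m\ge(1+\kappa_n/\lambda)^{-2}\ \ \text{(train-train)},\qquad m\ge(1+1/\lambda)^{-2}\ \ \text{(train-val)}.\tag{2}$$
*For every integer $q\ge1$ and every random vector $a$ independent of $M$,*
$$\|Ma\|_q\le\frac{k+d+2q}{k}\,\|a\|_q.\tag{3}$$

*Proof of (1).* Rotating all inputs by an orthogonal matrix $O$ preserves their law and replaces $M$ by $OMO^\top$. So $\mathbb EM$ commutes with every $O$ and equals $mI$.

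For train-train, $M=\lambda^2(S+\lambda I)^{-2}S$, so $m_2/m^2=C^{\text{tr-tr}}$ by definition.

For train-val, let $H$ be a fixed symmetric matrix and $x_1,\dots,x_k$ the evaluation inputs. Diagonalizing $H$ shows that $\mathbb E(x_i^\top Hx_j)^2$ equals $(\operatorname{tr}H)^2+2\operatorname{tr}H^2$ if $i=j$, and $\operatorname{tr}H^2$ otherwise. Hence
$$\mathbb E\operatorname{tr}(HWHW)=\frac1{k^2}\sum_{i,j}\mathbb E(x_i^\top Hx_j)^2=\frac{(\operatorname{tr}H)^2+(k+1)\operatorname{tr}H^2}{k}.\tag{4}$$
Condition on $G$, and use $\mathbb EW=I$ and (4) with $H=G^2$. This gives
$$m=\tau(G^2),\qquad m_2=\frac d{n_2}\,\mathbb E\Big[\Big(\frac1d\operatorname{tr}G^2\Big)^2\Big]+\frac{n_2+1}{n_2}\,\tau(G^4).\tag{5}$$
After cancelling $\lambda^4$, the ratio $m_2/m^2$ is $C^{\text{tr-val}}$.

*Proof of (2).* The function $\varphi(x)=(1+x/\lambda)^{-2}$ is convex and decreasing on $[0,\infty)$. For train-val, Jensen's inequality gives $m=\tau(\varphi(S))\ge\varphi(\tau(S))\ge\varphi(1)$.

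For train-train, $\tau(S)=1$, so $f\mapsto\tau(Sf(S))$ is also an expectation. Hence $m=\tau(S\varphi(S))\ge\varphi(\tau(S^2))$, and $\tau(S^2)=\kappa_n$ by (4) with $H=I$.

*Proof of (3).* By conditioning, we may take $a$ fixed. For train-train, $|Ma|=|G^2Wa|\le|Wa|$. For train-val, $|Ma|\le|W(Ga)|$, where $Ga$ is independent of $W$ and $|Ga|\le|a|$. By rotational invariance, it therefore suffices to bound $\|We_1\|_q$.

Write $W=X^\top X/k$ and let $g$ be the first column of $X$. Then $kWe_1=X^\top g=(|g|^2,\,|g|g')$, where $g'\sim N(0,I_{d-1})$ is independent of $g$. Consequently
$$k|We_1|=|g|\sqrt{|g|^2+|g'|^2}\le|g|^2+|g'|^2\sim\chi^2_{k+d-1}.$$
The $q$-th moment of this chi-square law is $\prod_{j=0}^{q-1}(k+d-1+2j)\le(k+d+2q)^q$. ∎

### A.3 A martingale inequality

**Lemma A.3** (Moments of martingales). *Let $p\ge2$ be an even integer, and let $0=Y_0,Y_1,\dots,Y_T$ be a martingale in a Euclidean space with finite $p$-th moments. Then*
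$$\|Y_T\|_p^2\le(p-1)\sum_{t=1}^T\|Y_t-Y_{t-1}\|_p^2.$$

*Proof.* By induction, it suffices to show that $\|Y+Z\|_p^2\le\|Y\|_p^2+(p-1)\|Z\|_p^2$ whenever $\mathbb E[Z\mid Y]=0$. We may assume $\|Y\|_p>0$.

The polynomial $F(r)=\mathbb E|Y+rZ|^p$ is convex, and $F'(0)=p\,\mathbb E[|Y|^{p-2}\langle Y,Z\rangle]=0$. Thus $F\ge F(0)>0$. By the Cauchy–Schwarz and Hölder inequalities,
$$F''(r)\le p(p-1)\,\mathbb E\big[|Y+rZ|^{p-2}|Z|^2\big]\le p(p-1)F(r)^{1-2/p}\|Z\|_p^2.$$
Since $2/p\le1$, the function $\psi=F^{2/p}$ satisfies $\psi''\le\frac2pF^{2/p-1}F''\le2(p-1)\|Z\|_p^2$. As $\psi'(0)=0$, Taylor's formula gives $\psi(1)\le\psi(0)+(p-1)\|Z\|_p^2$. ∎

### A.4 Proof of main theorem

Fix either method, and let $\lesssim$ hide constants that depend only on $K$ and $L$. Take $p=2\lceil6\log d\rceil$, so that $p\lesssim\log d$ and $p^2\lesssim d$. For $L'$ large we have $T\ge pd$. Put
$$z_t=\frac{w_t-w_\star}{R},\qquad \bar M=\frac1T\sum_{t=1}^TM_t,\qquad V_t=\sum_{j=1}^tM_jz_j.$$
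By Lemma A.1, the minimizers $\hat w$ are the solutions of
$$\bar M(\hat w-w_\star)=\frac RT\,V_T.\tag{6}$$

By (2), $m\gtrsim1$. The factor in (3) is $O(1)$ for all $q\le2p$. Summing over columns and over coordinates with the triangle inequality, we obtain
$$\|M_t\|_p^2\le\sum_{i=1}^d\|M_te_i\|_p^2\lesssim d,\qquad \|M_tz_t\|_{2p}^2\lesssim\|z_t\|_{2p}^2\le\sum_{i=1}^d\|z_{t,i}\|_{2p}^2\lesssim p.\tag{7}$$
In particular $m^2\le m_2=\|M_t\|_2^2/d\lesssim1$, which gives $1\le C^\bullet\lesssim1$.

**The left side of (6).** Apply Lemma A.3 to the partial sums of the centered matrices $M_t-mI$. By (7),
$$\|\bar M-mI\|_p\lesssim\sqrt{pd/T}.\tag{8}$$

**The right side of (6).** Let $Q_t=|V_t|^2-tm_2$. Its increments are
$$Q_t-Q_{t-1}=2\langle z_t,M_tV_{t-1}\rangle+\big(|M_tz_t|^2-m_2\big).$$
The variables $z_t$, $M_t$ and the earlier tasks are independent, with $\mathbb Ez_t=0$ and $\mathbb Ez_tz_t^\top=I/d$. So both terms have conditional mean zero, and $Q_t$ is a martingale.

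Let $\delta=\|Q_T\|_p/T$, which is finite by (7). Conditional Jensen gives $\|Q_{t-1}\|_p\le T\delta$, and so
$$\|V_{t-1}\|_p^2=\|(t-1)m_2+Q_{t-1}\|_{p/2}\lesssim T(1+\delta).$$
Now use the sub-Gaussian moment bound for $z_t$ given $M_tV_{t-1}$, followed by (3):
$$\|\langle z_t,M_tV_{t-1}\rangle\|_p^2\lesssim\frac pd\,\|M_tV_{t-1}\|_p^2\lesssim\frac pd\,T(1+\delta).$$
The second term of the increment has $L^p$ norm $O(p)$ by (7). Lemma A.3 and $T\ge pd$ therefore yield
$$\delta^2\lesssim\frac pT\Big(\frac pd\,T(1+\delta)+p^2\Big)\lesssim\frac{p^2}{d}(1+\delta).$$
Solving this quadratic inequality gives $\delta\lesssim p/\sqrt d+p^2/d\lesssim p/\sqrt d$. That is,
$$\big\|\,|V_T|^2/T-m_2\big\|_p\lesssim p/\sqrt d.\tag{9}$$

**Combining the two sides.** Markov's inequality gives $\mathbb P(|Y|>e\|Y\|_p)\le e^{-p}\le d^{-12}$. Apply it to (8) and (9) for both methods. With probability at least $1-4d^{-12}\ge1-d^{-10}$, both methods satisfy
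$$\eta:=|\bar M-mI|\lesssim\sqrt{pd/T},\qquad |V_T|^2/T=m_2+O(p/\sqrt d).$$
For $L'$ large, $\eta\le m/2$. The eigenvalues of $\bar M$ lie in $[m-\eta,m+\eta]$, so (6) has a unique solution, and
$$\frac{|V_T|^2/T}{(m+\eta)^2}\le\frac T{R^2}\,|\hat w-w_\star|^2\le\frac{|V_T|^2/T}{(m-\eta)^2}.$$
Both bounds equal $m_2/m^2+O(\sqrt{pd/T}+p/\sqrt d)$, and $m_2/m^2=C^\bullet$ by (1). ∎

## Appendix B: Proof of Theorem 2

Section B.1 bounds the train-val constant, and Section B.2 evaluates the two train-train integrals. Section B.3 tunes the hyperparameters.

### B.1 The train-val constant

**Lemma B.1** (Two-sided bound). *For all $d,n_2\ge1$, $n_1\ge0$ and $\lambda>0$,*
$$\kappa_{n_2}\le C^{\text{tr-val}}_{d,n_1,n_2,\lambda}\le\kappa_{n_2}(1+1/\lambda)^4.$$

*Proof.* By Jensen's inequality and $0\prec G\preceq I$, both $\mathbb E[(\frac1d\operatorname{tr}G^2)^2]$ and $\tau(G^4)$ lie in $[m^2,1]$. Their coefficients in (5) sum to $\kappa_{n_2}$, so $\kappa_{n_2}m^2\le m_2\le\kappa_{n_2}$. Divide by $m^2$ and use (2). ∎

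### B.2 The train-train constant in the proportional limit

**Lemma B.2** (Two integrals). *For $f(x)=x/(x+\lambda)^2$,*
$$\int f\,d\mu_\gamma=\frac{c-\sqrt D}{2\gamma\sqrt D},\qquad\int f^2\,d\mu_\gamma=\frac{D-\lambda c}{D^{5/2}}.$$

*Proof.* The atom at zero contributes nothing, since $f(0)=0$. The substitution $y=1/(x+\lambda)$ maps $[x_-,x_+]$ onto $[\alpha,\beta]$, where $\alpha=1/(c+2\sqrt\gamma)$ and $\beta=1/(c-2\sqrt\gamma)$. This interval has midpoint $c/D$ and radius $2\sqrt\gamma/D$, and $\alpha\beta=1/D$. We have
$$x_+-x=\frac{y-\alpha}{\alpha y},\qquad x-x_-=\frac{\beta-y}{\beta y},\qquad|dx|=\frac{dy}{y^2},\qquad\frac{f(x)}x=y^2,\qquad f(x)=y(1-\lambda y).$$
With $h(y)=\sqrt{(\beta-y)(y-\alpha)}$, the integrals become
$$\int f\,d\mu_\gamma=\frac{\sqrt D}{2\pi\gamma}\int_\alpha^\beta\frac{h(y)}y\,dy,\qquad\int f^2\,d\mu_\gamma=\frac{\sqrt D}{2\pi\gamma}\int_\alpha^\beta(1-\lambda y)h(y)\,dy.$$

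The region under $h$ is a half-disc of area $2\pi\gamma/D^2$, symmetric about $y=c/D$. Hence $\int f^2\,d\mu_\gamma=D^{-3/2}(1-\lambda c/D)$, which is the second formula.

For the first formula, we use
$$\int_\alpha^\beta\frac{h(y)}y\,dy=\pi\Big(\frac{\alpha+\beta}2-\sqrt{\alpha\beta}\Big).$$
When the endpoints are $(1\mp r)^2$ with $0<r<1$, this says that $\mu_{r^2}$ has total mass one. Every pair $0<\alpha<\beta$ is a multiple of such a pair, and both sides scale linearly, so the identity holds in general. In our case the right side is $\pi(c-\sqrt D)/D$. ∎

### B.3 Proof of main theorem

**Part (a).** The function $f$ is bounded and continuous on $[0,\infty)$. By the Marchenko–Pastur law and Lemma B.2,
$$C^{\text{tr-tr}}_{d,n,\lambda}=\frac{\tau(f(\Sigma_n)^2)}{[\tau(f(\Sigma_n))]^2}\longrightarrow\frac{4\gamma^2(D-\lambda c)}{(c-\sqrt D)^2D^{3/2}}.$$
This is $\rho_{\lambda,\gamma}$, because $D-\lambda c=(1+\gamma)c-4\gamma=(\gamma-1)^2+(\gamma+1)\lambda$.

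**Part (b).** Let $\Gamma=\max\{1,\gamma\}$. As $u$ runs over $(0,1/\Gamma)$, the value $\lambda=(1-u)(1-\gamma u)/u$ runs over $(0,\infty)$. In this parameter $c=1/u+\gamma u$ and $\sqrt D=1/u-\gamma u$, so
$$\rho_{\lambda,\gamma}=\frac{(1+\gamma)(1+\gamma u^2)-4\gamma u}{(1-\gamma u^2)^3}.\tag{10}$$

Choose the midpoint $u=1/(2\Gamma)$, which corresponds to the $\lambda$ used by Bai et al. With $\theta=\min\{\gamma,1/\gamma\}\le1$, we have $1+\gamma=\Gamma(1+\theta)$, $\gamma u^2=\theta/4$ and $4\gamma u=2\Gamma\theta$. Therefore
$$\rho_{\lambda,\gamma}=\Gamma\,\frac{1-3\theta/4+\theta^2/4}{(1-\theta/4)^3}=\Gamma\Big(1+\frac{\theta^2(4+\theta)}{(4-\theta)^3}\Big)\le\Gamma+\frac5{27}\,\Gamma\theta.$$
Since $\Gamma\theta=\min\{1,\gamma\}$, the right side equals $\max\{1+\frac5{27}\gamma,\frac5{27}+\gamma\}$. It is smaller than $\Gamma+\Gamma\theta=1+\gamma$.

At $\gamma=1$, apply the AM–GM inequality to the four numbers $3-3u,\ 1+u,\ 1+u,\ 1+u$, whose mean is $3/2$. For every $u\in(0,1)$, formula (10) gives
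$$\rho_{\lambda,1}=\frac6{(3-3u)(1+u)^3}\ge\frac6{(3/2)^4}=\frac{32}{27}.$$
This matches the upper bound.

**Part (c).** Since $d/n_1\to\gamma/s$, the Marchenko–Pastur law shows that every term in (5) converges. By (2), $m$ stays away from zero, so $C^{\text{tr-val}}$ has a limit. Lemma B.1 gives
$$1+\frac\gamma{1-s}\le\lim C^{\text{tr-val}}_{d,n_1,n_2,\lambda}\le\Big(1+\frac\gamma{1-s}\Big)\Big(1+\frac1\lambda\Big)^4.$$
The left side exceeds $1+\gamma$, and the right side tends to $1+\gamma$ as $s\to0$ and $\lambda\to\infty$. ∎

## Appendix C: Proof of Proposition 3

Since $\kappa_k$ decreases in $k$, Lemma B.1 shows that the train-val infimum is $\kappa_n$.

For train-train, write $S=\Sigma_n$ and $\varepsilon=1/\lambda$. Recall that $\tau(S)=1$ and $\tau(S^2)=\kappa_n$. All moments of $S$ are finite, and $|(1+x)^{-j}-1+jx|\le10x^2$ for $x\ge0$ and $j\in\{2,4\}$. Hence, for fixed $n,d$ and $\varepsilon\to0$,
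$$C^{\text{tr-tr}}_{d,n,\lambda}=\frac{\tau\big(S^2(I+\varepsilon S)^{-4}\big)}{\big[\tau\big(S(I+\varepsilon S)^{-2}\big)\big]^2}=\kappa_n-4\varepsilon\big(\tau(S^3)-\kappa_n^2\big)+O(\varepsilon^2).$$
Now $\tau(S^3)-\kappa_n^2=\tau\big(S(S-\kappa_nI)^2\big)\ge0$. Equality would force every eigenvalue of $S$ into $\{0,\kappa_n\}$ almost surely, which is impossible because $\operatorname{tr}S$ has a density. So $C^{\text{tr-tr}}_{d,n,\lambda}<\kappa_n$ for all sufficiently large $\lambda$. ∎
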